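# When Is a Confidence-Based Cascade the Best Adaptive Predictor?

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence-based cascade runs classifiers of increasing size until one of them is confident enough. It is often as good as learned deferral rules and jointly trained systems. We prove that it is asymptotically optimal, with no constant-factor loss, on a class of high-dimensional binary tasks. The logit is a Gaussian random linear function of a Lipschitz embedding of a Gaussian input. The effective dimension $d$ tends to infinity, and the input dimension is $e^{o(\sqrt d)}$. Cost is measured in parameter bits read, and risk is averaged over the random weights.

If each of a nested sequence of models nearly minimises cross-entropy for its size, then confidence thresholds attain the least risk of any adaptive predictor with $e^{o(d)}$ computation paths, whatever its architecture or training. The statement fails if exponentially many paths are allowed. The proof shows that no model can specialise on these tasks, except on an exponentially rare set of inputs. For any fixed number of classes we prove a weaker result: every cascade is asymptotically matched, with an arbitrarily small proportional increase in size, by one that defers on its current logits alone.

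## 1 Introduction

Adaptive inference saves computation by treating inputs differently. Its simplest form is a *cascade*, which calls a larger model whenever the current model's confidence is below a threshold (Wang et al., 2022). There are many apparent ways to improve on this. One may learn the deferral rule, train the small model to concentrate on easy inputs, train the large model on the deferred ones, or route among many experts.

Jitkrittum et al. (2023) asked why confidence is nevertheless so hard to beat, even by methods that modify training. For fixed models, they derived the Bayes-optimal deferral rule. They showed that confidence matches it when the two order the inputs in the same way, and they identified specialists, label noise and distribution shift as causes of failure.

This leaves open why confidence should compete with joint training. A designer who chooses the models can try to create specialists on purpose. An explanation therefore needs a lower bound over all the models that could have been trained, as well as over all deferral rules.

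We prove such a bound for Gaussian teachers on high-dimensional Lipschitz embeddings, with cost measured in parameter bits read. Our contributions are:

(i) For binary labels, we determine the least asymptotic risk of any adaptive predictor with subexponentially many computation paths. Confidence thresholds attain it on *every* nested family of models that nearly minimise cross-entropy for their sizes (Theorem 3.2). Joint training and learned routing then gain nothing.

(ii) We identify the reason. Every $B$-bit model leaves at least a fixed amount of Gaussian uncertainty in the logit, on all but an exponentially small fraction of inputs (Theorem 4.1). We also show that the restriction on the number of paths is sharp (Proposition 4.2).

(iii) For any fixed number of classes, we show that post-hoc rules on the current logits asymptotically match every cascade, once its models are refitted with slightly more bits (Theorem 4.3).

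To our knowledge, (i) is the first result showing that confidence-based deferral attains the exact optimum when the competitor also chooses its models and architecture.

## 2 Background and Related Work

Throughout, $Z$ is a standard normal variable, $|\cdot|$ is the Euclidean norm, and $P_t\psi(m)=\mathbb E\,\psi(m+\sqrt t Z)$. All maps are measurable.

### 2.1 High-Dimensional Tasks

Let $x\sim N(0,I_n)$ be the input and $\Phi:\mathbb R^n\to\mathbb R^r$ an embedding. A *teacher* $w\sim N(0,I_r)$, independent of $x$, defines the logit and the label $y\in\{\pm1\}$ by
$$f(x)=w^\top\Phi(x),\qquad \mathbb P(y=1\mid x,w)=\sigma(f(x)).$$
The link $\sigma:\mathbb R\to(0,1)$ is fixed, Lipschitz and strictly increasing, with $\sigma(-u)=1-\sigma(u)$. An example is the logistic link followed by uniform label flips at a rate below $1/2$. We consider a sequence of tasks indexed by an *effective dimension* $d\to\infty$.

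**Assumption 2.1.** We have $\mathbb E|\Phi(x)|^2=1$, $\ \log n=o(\sqrt d)$, and
$$|\Phi(x)-\Phi(x')|\le |x-x'|/\sqrt d\quad\text{for all }x,x'.$$

The width $r$ is unrestricted. For example, take a network of fixed depth with Lipschitz activations, bounded spectral norms, and mean squared output norm of order $n$. Its normalised output satisfies the assumption with $d$ of order $n$. One may also regard $x$ as the latent variable of a Lipschitz generator that is absorbed into $\Phi$. Seddik et al. (2020) and Bubeck and Sellke (2021) use similar data models.

Let $\Sigma=\operatorname{Cov}\Phi(x)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The task enters our results only through $\sigma$ and the Gaussian *distortion-rate function*
$$D(B)=\min\Big\{\sum_i\lambda_i4^{-b_i}:\ b_i\ge0,\ \sum_ib_i\le B\Big\}\in[0,1].$$
For $\Phi(x)=x/\sqrt d$ with $n=d$, this is $4^{-B/d}$.

### 2.2 Adaptive Predictors

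A *$B$-bit code* is a function $\theta(w)$ with at most $2^B$ values. It represents trained parameters. A *$B$-bit model* is any $[0,1]$-valued function of $(x,\theta)$ for such a code, viewed as an estimate of $\mathbb P(y=1\mid x,w)$.

An *adaptive predictor* is a rooted tree with $N$ nodes, one for each computation path. Node $v$ carries a code $\theta_v$, which holds all parameters read so far. The root's code is constant, and each node's code determines that of its parent. At $v$, an arbitrary function of $(x,\theta_v)$ either outputs a label or selects a child. We write $b(v)$ for the base-two logarithm of the number of values of $\theta_v$.

Cascades and early-exit networks are paths, and routers are stars. A mixture of experts that selects $j$ of $E\ge2$ experts in each of $h$ layers has $\log N=O(jh\log E)$. Computation that does not depend on the teacher is free, while the parameters of a learned deferral rule count like all others.

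Training may use $w$ itself. Training on random samples yields a mixture of such predictors, so our lower bounds cover it too.

### 2.3 Confidence-Based Cascades

Fix budgets $B_1\le\dots\le B_K$. A *nested family* consists of $B_k$-bit models $p^{(k)}$ whose codes satisfy that $\theta_{k+1}$ determines $\theta_k$. Given thresholds $\gamma_k$, the confidence-based cascade defers at stage $k<K$ if
$$\max\{p^{(k)}(x),\,1-p^{(k)}(x)\}<\gamma_k .$$
Otherwise, and always at stage $K$, it outputs the label that $p^{(k)}$ favours.

The family is *loss-optimal* if, for each $k$, the expected cross-entropy of $p^{(k)}$ is within $o(1)$ of the infimum over all $B_k$-bit models. This condition does not refer to deferral or to inference costs.

## 3 Optimal Adaptive Prediction

We now find the best achievable risk and show that confidence attains it.

### 3.1 Optimisation Objective

Fix $K$ and costs $c_1<\dots<c_K$. The budgets may depend on $d$, and we suppose that
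$$B_1\to\infty,\qquad D(B_k)\to D_k\quad(k=1,\dots,K).\tag{1}$$
The limits $D_k$ always exist along a subsequence.

Consider a predictor with $b(v)\le B_K$ at every node. If it outputs $\hat y$ at node $v$, let $\tau$ be the least $k$ with $b(v)\le B_k$. For a $K$-stage cascade we take $\tau$ to be the stopping stage, which can only increase the charge. The risk is
$$R=\mathbb P(\hat y\ne y)+\mathbb E\,c_\tau,$$
averaged over $w$, $x$ and $y$. For $K=2$ and $c_1=0$ this is the objective of Jitkrittum et al. (2023), now minimised over the models as well.

### 3.2 A Scalar Deferral Problem

Suppose the logit is the value at time 1 of a standard Brownian motion, and stage $k$ observes its value $m$ at time $1-D_k$. Put $\sigma_k=P_{D_k}\sigma$. The best prediction at stage $k$ has error $e_k(m)=\sigma_k(-|m|)$. The optimal risk $V$ of this problem is given by
$$U_K=c_K+e_K,\qquad U_k=\min\{c_k+e_k,\ P_{D_k-D_{k+1}}U_{k+1}\},\qquad V=P_{1-D_1}U_1(0).\tag{2}$$

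**Proposition 3.1.** For each $k<K$ there is $t_k\in[0,\infty)$ such that $U_k(m)<c_k+e_k(m)$ exactly when $|m|<t_k$.

(All proofs are in Appendix A.)

### 3.3 Optimality of Confidence-Based Deferral

**Theorem 3.2.** Consider the binary tasks of §2.1, under Assumption 2.1 and (1).

(a) Every sequence of adaptive predictors that read at most $B_K$ bits and have $\log N=o(d)$ satisfies $\liminf R\ge V$.

(b) For every loss-optimal nested family, the confidence-based cascade with thresholds $\gamma_k=\sigma_k(t_k)$ satisfies $R\to V$.

(c) Loss-optimal nested families exist.

The same models are therefore optimal for all costs, and only the thresholds change. When $K=2$ and $D_2<D_1<1$, every $t_1>0$ arises from some choice of costs (see §A.1). Hence the whole deferral curve of confidence is asymptotically optimal.

**Separately trained models.** Suppose each model nearly minimises cross-entropy with its own $B_k'$ bits, where $B_1'\to\infty$ and $B'_{k-1}=o(B'_k)$. Concatenating their codes gives a nested family with $B_k=(1+o(1))B_k'$. This leaves $D_k$ unchanged, and the limiting optimal cross-entropy depends on the budget only through $D_k$ (Lemma A.3). So part (b) applies to these models without retraining.

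We may also let the competitor choose its own budgets and number of stages. Let $R_c=\mathbb P(\hat y\ne y)+c\,\mathbb E\,b(v)$, where $v$ is the final node and $c>0$ is a price per bit.

**Corollary 3.3.** Consider the binary tasks of §2.1 under Assumption 2.1, and let $c=c(d)\to0$. Fix $\delta\in(0,1)$, $K=\lceil\delta^{-2}\rceil$ and $B_k=k\delta/c$. Every loss-optimal nested family admits confidence thresholds such that
$$R_c(\text{cascade})\le R_c(\mathcal A)+2\delta+o(1)$$
for every sequence $\mathcal A$ of adaptive predictors with $\log N=o(d)$.

### 3.4 Relation to Existing Work

Chow (1970) showed that thresholding the true posterior is optimal when deferral has a constant loss. Trapeznikov and Saligrama (2013) give the Bayes rule for a prescribed sequence of stages, and Liu et al. (2026) study consistent losses for adaptive inference. Gollakota et al. (2025) relate a model's ability to predict its own loss to multicalibration. Peale et al. (2026) compete with all routers that are functions of a given model's prediction. Ma and Tzamos (2023) obtain constant-factor stopping rules for a given sequence of signals. These works do not determine the best risk over all models of a given size.

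Threshold solutions of Gaussian stopping problems, such as Proposition 3.1, are classical in sequential analysis (Chernoff, 1961). The new content of Theorem 3.2 is that this scalar problem governs all the competing architectures.

## 4 From Confidence to Richer Deferral Rules

We next explain the mechanism behind Theorem 3.2 and examine its limits.

### 4.1 Why Does Confidence Suffice?

**Success mode: no specialists.** A specialist would know the logit unusually well on some group of inputs. The next result rules this out.

**Theorem 4.1.** Let Assumption 2.1 hold. For every bounded Lipschitz $\psi:\mathbb R\to\mathbb R$ and $\varepsilon>0$ there is $\kappa>0$ such that, for all large $d$, every $B\ge0$ and every $B$-bit code $\theta$,
$$\mathbb P\Big(\mathbb E[\psi(f(x))\mid x,\theta]<\inf_{m\in\mathbb R}P_{D(B)}\psi(m)-\varepsilon\Big)\le e^{-\kappa d}.$$

As far as a fixed test function can tell, the posterior of the logit contains independent Gaussian noise of variance $D(B)$. Rate-distortion theory bounds only the *average* squared error. Theorem 4.1 constrains the shape of the posterior at almost every input, and the exceptions are rare enough for a union bound over $e^{o(d)}$ experts.

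**Failure mode: exponentially many experts.** The bound on $N$ is sharp.

**Proposition 4.2.** Let $n=d$, $\Phi(x)=x/\sqrt d$, $K=1$ and $B_1=\sqrt d$. For every $\alpha\in(0,1)$ there are predictors with $N\le2^{\alpha d}+1$ and $\lim R<V$.

**Failure mode: distinct subgroups.** Noise that depends only on the logit is covered by $\sigma$. Noise confined to a subgroup is different, as Jitkrittum et al. (2023) observed. Take $K=2$ and $t_1>0$. Flag half the inputs at random, give them uniformly random labels, and let both models output $1/2$ on them. A threshold above $1/2$ defers every flagged input, wasting $(c_2-c_1)/2$. Any other threshold never defers.

This task falls outside §2.1. More generally, suppose there are finitely many observed groups, each satisfying the hypotheses of Theorem 3.2. Applying the theorem within each group shows that one confidence-based cascade per group is asymptotically optimal.

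### 4.2 Post-Hoc Deferral with Many Classes

Now let there be a fixed number $L$ of classes. The teacher $w$ is an $L\times r$ matrix of independent standard normals, and $f(x)=w\Phi(x)$. The label has law $\sigma(f(x))$ for a fixed Lipschitz map $\sigma$ into the simplex.

**Theorem 4.3.** In this setting, let Assumption 2.1 hold, fix $K$, the costs and $\delta>0$, and let $B_1\to\infty$. Take any sequence of $K$-stage cascades with nested $B_k$-bit codes, arbitrary prediction and deferral rules, and risk $R$. For large $d$ there is a $K$-stage cascade with the same stage costs such that:

1. its codes $\theta'_k$ are nested and have at most $(1+\delta)B_k$ bits;
2. its action at stage $k$ depends on $x$ only through the logits $m_k=\mathbb E[w\mid\theta'_k]\,\Phi(x)$;
3. its risk is at most $R+o(1)$.

The action minimises among at most $L+1$ functions of $m_k$. These functions are determined by $\theta_k'$ and are Lipschitz uniformly in $d$.

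For the softmax link, the functions we construct depend only on $\operatorname{softmax}(m_k)$. This supports the design of Jitkrittum et al. (2023), whose post-hoc rules see only the first model's probabilities. After refitting, further access to the input has no asymptotic value.

### 4.3 Relation to Existing Work

The closest precursor of Theorem 4.1 is in the Gap-Hamming lower bound of Chakrabarti and Regev (2012). They condition a Gaussian vector on a set of measure at least $e^{-\delta n}$, for small $\delta$. They show that, in all but exponentially few directions, its projection is close to a mixture of unit-variance Gaussians. This corresponds to a linear embedding with $D(B)$ near 1. Theorem 4.1 gives the sharp variance at every budget, for every embedding satisfying Assumption 2.1.

Reeves (2017) proves conditional central limit theorems for Gaussian projections. Kipnis and Reeves (2021) compare random spherical codes with Gaussian noise. Ordentlich and Polyanskiy (2024) find the optimal squared error for quantised Gaussian inner products, and Balasubramanian et al. (2026) study query-dependent reading in inner-product estimation.

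## 5 Conclusion and Future Work

On high-dimensional binary tasks with Gaussian teachers, training and deferral separate. It is asymptotically optimal, among predictors with subexponentially many paths, to use nested models that minimise cross-entropy at each size and then threshold their confidence.

Two questions remain open. The first is the exact optimum for three or more classes, where a router can spend its bits on the leading classes. The second is the trade-off when $\log N$ is proportional to $d$.

# Appendix

## A Proofs

We use the following standard facts. The $Z_i$ are independent standard normals, and $C$ is an absolute constant.

**(F1)** A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$. Each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/(2\Lambda^2)}$.

**(F2)** For symmetric $n\times n$ matrices $H_i$, $\ \mathbb E\|\sum_iZ_iH_i\|_{\rm op}^2\le C\log(2n)\|\sum_iH_i^2\|_{\rm op}$ (Tropp, 2012).

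**(F3)** For $a_i\ge0$, $\ \mathbb P(\sum_ia_i(Z_i^2-1)\le-t)\le\exp(-t^2/(4\sum_ia_i^2))$ (Laurent and Massart, 2000).

**(F4)** The Gaussian source is successively refinable (Equitz and Cover, 1991). Given $0\le\rho_1\le\dots\le\rho_K$ and $\varepsilon>0$, for all large $h$ there are nested $h\rho_k$-bit codes of $(Z_1,\dots,Z_h)$ whose reconstructions have expected total squared error at most $h(4^{-\rho_k}+\varepsilon)$.

Write $\|u\|_\Sigma^2=u^\top\Sigma u$. We have $\sum_i\lambda_i\le1$, and $\lambda_1\le1/d$ by (F1). If $\Sigma\neq0$, the minimum defining $D(B)$ is attained by reverse water-filling: for some $s\in(0,\lambda_1]$,
$$b_i=\tfrac12\log_2^+(\lambda_i/s),\qquad \sum_ib_i=B,\qquad D(B)=\sum_i\min(\lambda_i,s).$$
The function $D$ is convex, with slope $-2s\ln2\ge-2/d$. Hence
$$D((1+a)B+b)\ge D(B)-a-2b/d\qquad(a,b\ge0).\tag{3}$$
This also holds when $\Sigma=0$, since then $D=0$.

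### A.1 Proof of Proposition 3.1

Let $G_k=c_k+e_k-U_k$, and abbreviate $P=P_{D_k-D_{k+1}}$. Then $G_K=0$ and
$$G_k=\big(\Delta_k-(c_{k+1}-c_k)+PG_{k+1}\big)_+,\qquad \Delta_k=e_k-Pe_{k+1}.$$
The function $\Delta_k$ is even. For $m\ge0$ we have $e_k(m)=P(1-\sigma_{k+1})(m)$, so
$$\Delta_k(m)=P\big[(1-2\sigma_{k+1})_+\big](m).$$
This is nonincreasing in $m$ and tends to zero.

Gaussian convolution preserves the class of bounded even functions that are nonincreasing on $[0,\infty)$ and vanish at infinity. Indeed, such functions are mixtures of indicators of symmetric intervals. By backward induction, $G_k$ is continuous, even and nonincreasing on $[0,\infty)$. It is zero for large $|m|$ because $c_{k+1}>c_k$. Thus $\{G_k>0\}=(-t_k,t_k)$. ∎

If $K=2$ and $D_1>D_2$, then $\Delta_1$ is positive and strictly decreasing on $[0,\infty)$. The choice $c_2-c_1=\Delta_1(t)$ therefore gives $t_1=t$.

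### A.2 Proof of Theorem 3.2

We use Theorem 4.1, which is proved independently in §A.4. Write $f=f(x)$. Let $\ell_a(u)=\sigma(-au)$ be the error probability of predicting $a\in\{\pm1\}$ when the logit is $u$.

Given $x$, we have $f\sim N(0,|\Phi(x)|^2)$. By (F1), $|\Phi(x)|\to1$ in probability. So $f$ converges in law to $N(0,1)$.

**Proof of (a).** The argument is a form of duality for optimal stopping (cf. Rogers, 2002). Fix $\varepsilon>0$. We first find bounded Lipschitz functions $\psi_k$ with
$$\|P_{D_k}\psi_k-U_k\|_\infty\le\varepsilon .$$
Take a real even kernel $\chi$ of integral one whose Fourier transform is smooth and compactly supported. Each $U_k$ is bounded and Lipschitz, so after rescaling $\chi$ we have $\|U_k*\chi-U_k\|_\infty\le\varepsilon$. Let $\chi_k$ be the Schwartz function with Fourier transform $\hat\chi(\xi)e^{D_k\xi^2/2}$. Then $\psi_k=U_k*\chi_k$ has the required property.

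By (2),
$$P_{D_k}(\psi_{k+1}-\psi_k)\ge-2\varepsilon,\qquad P_{D_k}(c_k+\ell_a-\psi_k)\ge-\varepsilon.\tag{4}$$
These bounds hold up to a uniform $o(1)$ with $D(B_k)$ in place of $D_k$. For any predictor,
$$c_\tau+\ell_{\hat y}(f)=\psi_1(f)+\sum_{k<K}\mathbf 1[\tau>k]\,(\psi_{k+1}-\psi_k)(f)+\sum_{k,a}\mathbf 1[\tau=k,\hat y=a]\,(c_k+\ell_a-\psi_k)(f).$$

Each summand has the form $\mathbf 1_E\,\phi(f)$. Split $E$ according to the last visited node $v$ with $b(v)\le B_k$. At that node, the predictor either outputs its label or moves to a child exceeding $B_k$. Since $\theta_v$ determines the codes of all ancestors of $v$, each part $E_v$ is determined by $(x,\theta_v)$. Theorem 4.1 and (4) give
$$\mathbb E[\mathbf 1_E\,\phi(f)]=\sum_v\mathbb E\big[\mathbf 1_{E_v}\,\mathbb E[\phi(f)\mid x,\theta_v]\big]\ge-3\varepsilon-o(1)-N\|\phi\|_\infty e^{-\kappa d}.$$
The last term vanishes because $\log N=o(d)$.

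There are $3K-1$ summands, and $\mathbb E\psi_1(f)\to P_1\psi_1(0)\ge V-\varepsilon$. So $\liminf R\ge V-9K\varepsilon$. Let $\varepsilon\to0$. ∎

Parts (b) and (c) need three lemmas.

**Lemma A.1.** Let $O$ be a vector of fixed dimension determined by $x$ and a $B_k$-bit code. Suppose $(O,f)$ converges in law to $(O^\circ,F)$ along a subsequence. Then $(O^\circ,F)$ has the law of $(O^\circ,M+\sqrt{D_k}Z)$, where $M\sim N(0,1-D_k)$ and $Z$ is independent of $(O^\circ,M)$.

*Proof.* For finitely many $z_j\in\mathbb C$ and $\xi_j\in\mathbb R$, put
$$\psi(u)=\sum_{j,l}z_j\bar z_l\,e^{D_k(\xi_j-\xi_l)^2/2}\,e^{i(\xi_j-\xi_l)u}.$$
This function is real, bounded and Lipschitz, and $P_{D_k}\psi(m)=|\sum_jz_je^{i\xi_jm}|^2\ge0$. By Theorem 4.1, $\mathbb E[g(O^\circ)\psi(F)]\ge0$ for every bounded continuous $g\ge0$. Thus $\mathbb E[\psi(F)\mid O^\circ]\ge0$ almost surely, simultaneously for all rational choices of $z_j,\xi_j$.

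It follows that the continuous function $\xi\mapsto e^{D_k\xi^2/2}\,\mathbb E[e^{i\xi F}\mid O^\circ]$ is almost surely positive definite. By Bochner's theorem it is a characteristic function. Draw $M$ from the corresponding law given $O^\circ$. This gives the representation, and $F\sim N(0,1)$ forces $M\sim N(0,1-D_k)$. ∎

**Lemma A.2.** There are nested $B_k$-bit codes $\theta_k$ and functions $\hat f_k$ of $(x,\theta_k)$ with $\mathbb E(f-\hat f_k)^2\le D_k+o(1)$.

*Proof.* Fix $\varepsilon\in(0,1)$ and write $f=w^\top\mathbb E\Phi+w^\top(\Phi(x)-\mathbb E\Phi)$. The first term is a Gaussian scalar of variance at most one. It can be coded with mean squared error $\varepsilon$ using $b_0=b_0(\varepsilon)$ bits.

For the second term we may assume $\Sigma\ne0$, and we work in its eigenbasis. Let $b_{ik}$ be the water-filling rates for budget $B_k-b_0$. They are nonincreasing in $i$ and nondecreasing in $k$. Put $\rho_{ik}=\min(\varepsilon\lfloor b_{ik}/\varepsilon\rfloor,1/\varepsilon)$, so that $4^{-\rho_{ik}}\le4^{-b_{ik}}+O(\varepsilon)$. Only finitely many vectors $(\rho_{ik})_k$ are possible, so one block length $h=h(\varepsilon,K)$ works for all of them in (F4).

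Cut the coordinates of $w$ into consecutive blocks of length $h$. Code each block at the rates of its last coordinate, and give an incomplete final block rate zero. Stage $k$ uses at most $B_k-b_0$ bits.

Let $\hat w_k$ be the reconstruction. The differences between the first and last eigenvalues of the blocks sum to at most $\lambda_1$. Also, $\lambda_i4^{-b_{ik}}$ is nonincreasing in $i$. Therefore
$$\mathbb E\|w-\hat w_k\|_\Sigma^2\le D(B_k-b_0)+O(\varepsilon)+O(h/d).$$
The errors in the two terms of $f$ are orthogonal. Apply (3), and let $\varepsilon\to0$ sufficiently slowly. ∎

Let $\mathrm{CE}(a,q)=-a\ln q-(1-a)\ln(1-q)$. Define $\mathcal H_k=\mathbb E\,\mathrm{CE}(\sigma_k(M),\sigma_k(M))$ for $M\sim N(0,1-D_k)$.

**Lemma A.3.** The infimum of the expected cross-entropy over $B_k$-bit models tends to $\mathcal H_k$, and loss-optimal nested families exist. Moreover, suppose that $O$ in Lemma A.1 includes the output of a model whose cross-entropy tends to $\mathcal H_k$. Then the limit $Q$ of that output equals $\sigma_k(M)$ almost surely.

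*Proof.* The map $(u,q)\mapsto\mathrm{CE}(\sigma(u),q)$ is nonnegative and lower semicontinuous, and $\mathrm{CE}$ is affine in its first argument. For any $B_k$-bit models $p$, Lemma A.1 therefore gives, along each convergent subsequence,
$$\liminf\mathbb E\,\mathrm{CE}(\sigma(f),p(x))\ge\mathbb E\,\mathrm{CE}(\sigma_k(M),Q)=\mathcal H_k+\mathbb E\,\mathrm{KL}(\sigma_k(M)\,\|\,Q).$$
This proves the lower bound and the last assertion.

For attainment, apply Lemma A.1 to the tight sequence $O=\hat f_k$ from Lemma A.2. Every subsequential limit satisfies $D_k+\mathbb E(M-O^\circ)^2\le D_k$, so $O^\circ=M$. The model $\sigma_k(\hat f_k)$, clipped to $[\varepsilon,1-\varepsilon]$, thus has limiting cross-entropy at most $\mathcal H_k-\ln(1-\varepsilon)$. Let $\varepsilon\to0$ sufficiently slowly. ∎

This proves (c).

**Proof of (b).** Let $a_k\in\{-1,0,1\}$ be the action that the confidence rule assigns to $p^{(k)}(x)$, where $0$ means deferral. Put $O_k=(p^{(j)}(x),a_j)_{j\le k}$. Take any subsequence along which $(O_K,f)$ converges in law, and denote the limit by $((Q_j,A_j)_{j\le K},F)$.

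The function $\sigma_k$ is strictly increasing. By Lemmas A.1 and A.3, $M_k=\sigma_k^{-1}(Q_k)$ has law $N(0,1-D_k)$, and $F-M_k\sim N(0,D_k)$ is independent of $O_k^\circ$. Now write
$$F-M_k=(F-M_{k+1})+(M_{k+1}-M_k).$$
The first term on the right is independent of $O^\circ_{k+1}$, which determines both the second term and $O_k^\circ$. Dividing conditional characteristic functions shows that $M_{k+1}-M_k\sim N(0,D_k-D_{k+1})$ is independent of $O_k^\circ$. So the limit is the scalar problem of §3.2.

Set $t_K=0$. Closed conditions pass to the limit, so $A_k=0$ implies $|M_k|\le t_k$, and $A_k=\pm1$ implies $\pm M_k\ge t_k$. If $t_k=0$, the rule never defers. If $t_k>0$, stopping and deferring tie at $|M_k|=t_k$ by continuity. Hence $A_k$ always attains the minimum in (2), and backward induction gives
$$\mathbb E[c_\tau+\ell_{A_\tau}(F)]=V,$$
where $\tau$ is the first $k$ with $A_k\ne0$.

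The risk is the expectation of a bounded continuous function of $(O_K,f)$, so it tends to $V$ along this subsequence. By tightness, $R\to V$. ∎

### A.3 Proof of Corollary 3.3

Choose thresholds that minimise the cascade's $R_c$ up to $o(1)$. It suffices to argue along subsequences on which all $D(B_k)$ converge. Put $c_k=k\delta$. By Theorem 3.2(b), the cascade has $R_c\le V+o(1)$.

We may assume $R_c(\mathcal A)\le1$, since a constant prediction achieves this. Stop $\mathcal A$ with an arbitrary label just before it would exceed $B_K\ge1/(c\delta)$ bits. By Markov's inequality, this adds at most $\delta$ to its error. Rounding its cost up to $c_\tau$ adds at most another $\delta$. Theorem 3.2(a) gives $R_c(\mathcal A)\ge V-2\delta-o(1)$. ∎

### A.4 Proof of Theorem 4.1

We split each cell of the code into pieces on which the law of the residual logit barely depends on $x$. We then identify that law by averaging over $x$.

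The first lemma shows that a *convex* set of typical weights produces nearly Gaussian scores. Convexity lets us subtract an arbitrary posterior mean. The lemma is a variant of the second-order Poincaré inequality of Chatterjee (2009).

**Lemma A.4.** There is a seminorm $\|\cdot\|_*$ on $\mathbb R^r$ such that:

1. $\|u\|_*^2\le2|u|^2/d$;
2. $\mathbb E\|w\|_*^2\le C\log^2(2n)/d$;
3. for every $u$ and every 1-Lipschitz $\psi$,
$$\big|\mathbb E_x\psi(u^\top\Phi(x))-P_{\|u\|_\Sigma^2}\psi(u^\top\mathbb E\Phi)\big|\le2\|u\|_*+2\sqrt{\|u\|_*\|u\|_\Sigma}.$$

*Proof.* Let $X$ be a standard Brownian motion in $\mathbb R^n$. Put $g=u^\top\Phi$ and $g_t(z)=\mathbb E\,g(z+X_{1-t})$. For $t<1$ let $v_t=\nabla g_t(X_t)$ and $H_t=\nabla^2g_t(X_t)$. Then $|v_t|\le|u|/\sqrt d$, and Itô's formula gives
$$g(X_1)-\mathbb E\,g(X_1)=\int_0^1v_t\cdot dX_t,\qquad dv_t=H_t\,dX_t.$$
With $T=1-1/(2n)$, define
$$\|u\|_*^2=\mathbb E\int_0^T\|H_t\|_{\rm op}^2\,dt+\mathbb E\int_T^1|v_t|^2\,dt.$$
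This is a seminorm because $v_t$ and $H_t$ are linear in $u$.

*Claim 1.* By the Itô isometry, the first term is at most $\mathbb E|v_T|^2$. So each term is at most $|u|^2/d$.

*Claim 2.* Write $H_t=\sum_iu_iH_{t,i}$. For a unit vector $e$ and an independent $\zeta\sim N(0,I_n)$, Gaussian integration by parts gives
$$H_{t,i}\,e=(1-t)^{-1/2}\,\mathbb E_\zeta\big[\zeta\,\partial_e\Phi_i(X_t+\sqrt{1-t}\,\zeta)\big].$$
By Bessel's inequality and $|\partial_e\Phi|^2\le1/d$, we get $\sum_i|H_{t,i}e|^2\le1/((1-t)d)$. For $u=w$, (F2) now bounds the expectation of the first term by $C\log^2(2n)/d$. The second term contributes at most $1/(2d)$, since $\|\nabla\Phi\|_F^2\le n/d$.

*Claim 3.* Let $\Gamma(X)=\int_0^T|v_t|^2dt$. We bound its fluctuations by the Maurey–Pisier rotation argument. Take an independent copy $X'$ and put $X^\alpha=X\cos\alpha+X'\sin\alpha$. Then $X^\alpha$ and $\partial_\alpha X^\alpha$ are independent Brownian motions. Evaluating $H_t$ and $v_t$ along $X^\alpha$,
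$$\mathbb E|\partial_\alpha\Gamma(X^\alpha)|=2\,\mathbb E\Big|\int_0^T\langle H_tv_t,\partial_\alpha X_t^\alpha\rangle\,dt\Big|\le2\,\mathbb E\int_0^T|H_tv_t|\,dt\le2\|u\|_*\|u\|_\Sigma.$$
Integrating over $\alpha\in[0,\pi/2]$ gives $\mathbb E|\Gamma-\mathbb E\Gamma|\le\pi\|u\|_*\|u\|_\Sigma$.

By the Dambis–Dubins–Schwarz theorem, $\int_0^Tv_t\cdot dX_t=\beta(\Gamma)$ for a scalar Brownian motion $\beta$ in whose filtration $\Gamma$ is a bounded stopping time. Hence $\mathbb E(\beta(\Gamma)-\beta(\mathbb E\Gamma))^2=\mathbb E|\Gamma-\mathbb E\Gamma|$.

The stochastic integral over $[T,1]$ has $L^2$ norm at most $\|u\|_*$. Finally, $0\le\|u\|_\Sigma^2-\mathbb E\Gamma\le\|u\|_*^2$, so changing the Gaussian variance from $\mathbb E\Gamma$ to $\|u\|_\Sigma^2$ costs at most $\|u\|_*$. Adding these three errors proves the claim. ∎

Let $\nu$ be the law of $w$, and let $w_S=\mathbb E[w\mid w\in S]$. Call a set $S$ of positive measure *$a$-flat* if
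$$\mathbb E\big[|u^\top(w-w_S)|\ \big|\ w\in S\big]\le2|u|/\sqrt a\quad\text{for all }u.$$
The next lemma is an energy-increment argument, in the spirit of the measure decompositions of Austin (2020) and Eldan (2020).

**Lemma A.5.** Let $a\in(0,1]$ and $b>0$. Let $\theta$ be a $B$-bit code and $\mathcal T$ a set of teachers. In each cell $\mathcal T\cap\{\theta=j\}$ one can choose at most $2^{aB+3b}$ disjoint $a$-flat pieces, so that the uncovered part of $\mathcal T$ has measure at most $2^{1-b}$.

*Proof.* We first show that every $S$ of positive measure contains an $a$-flat set $S'$ with $\nu(S')\ge\nu(S)^{1+a}$.

Put $A=2+2/a$ and $\Psi(S')=|w_{S'}|^2+A\ln\nu(S')$. Jensen's inequality gives $e^{u^\top w_{S'}}\le e^{|u|^2/2}/\nu(S')$. Taking $u=w_{S'}$ yields $|w_{S'}|^2\le-2\ln\nu(S')$, so
$$\Psi(S')\le(A-2)\ln\nu(S')\le0.$$
Choose $S'\subseteq S$ such that $\Psi(S')\ge\Psi(S)$ and $\Psi(S')$ is within 1 of the supremum over subsets of $S$. Then $(A-2)\ln\nu(S')\ge A\ln\nu(S)$, which is the required measure bound.

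For a unit vector $u$, split $S'$ into $S_\pm$ by the sign of $u^\top(w-w_{S'})$. Let $q_\pm>0$ be their relative measures. Then
$$\mathbb E\big[|u^\top(w-w_{S'})|\,\big|\,S'\big]^2\le\sum_\pm q_\pm|w_{S_\pm}-w_{S'}|^2=\sum_\pm q_\pm\big(|w_{S_\pm}|^2-|w_{S'}|^2\big).$$
By near-maximality, the right side is at most $1-A\sum_\pm q_\pm\ln q_\pm\le1+A\ln2\le4/a$. So $S'$ is $a$-flat.

Now discard the cells of measure below $2^{-B-b}$. From each other cell, of measure $q$, remove flat pieces until at most $q2^{-b}$ remains. Each piece has measure at least $(q2^{-b})^{1+a}$, so their number is at most $q^{-a}2^{(1+a)b}\le2^{aB+3b}$. The discarded cells and the remainders each have total measure at most $2^{-b}$. ∎

The third lemma is a strong converse for lossy compression, proved by the tilted-information method (Kostina and Verdú, 2012).

**Lemma A.6.** If $\hat w(w)$ takes at most $2^B$ values and $\eta\in(0,1)$, then
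$$\mathbb P\big(\|w-\hat w\|_\Sigma^2<D(B)-2\eta\big)\le2e^{-\eta^2d/4}.$$

*Proof.* We may assume $\Sigma\ne0$. Work in its eigenbasis, with water level $s$. Put $J=\sum_i\min(\lambda_i,s)w_i^2$, so that $\mathbb EJ=D(B)$. For each fixed $u$,
$$\mathbb E\exp\frac{J-\|w-u\|_\Sigma^2}{2s}\le2^{-B}.$$
Indeed, a coordinate with $\lambda_i>s$ contributes the factor $\sqrt{s/\lambda_i}$. Any other coordinate contributes $\exp(\frac{\lambda_i}{2s}(\frac{\lambda_i}s-1)u_i^2)\le1$.

Summing over the values of $\hat w$ and applying Markov's inequality gives $\mathbb P(\|w-\hat w\|_\Sigma^2<J-\eta)\le e^{-\eta d/2}$. Since $\sum_i\lambda_i^2\le1/d$, (F3) gives $\mathbb P(J<D(B)-\eta)\le e^{-\eta^2d/4}$. ∎

**Proof of Theorem 4.1.** Rescale so that $\psi$ is 1-Lipschitz and $|\psi|\le1$. Put $I=\inf_mP_{D(B)}\psi(m)$ and fix $\eta\in(0,1)$. Call an event *rare* if, for large $d$, its probability is at most $e^{-\kappa d}$ for some $\kappa>0$ depending only on $\eta$. All bounds below are uniform in $B$ and $\theta$.

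*Step 1: refining the code.* Let
$$\mathcal T=\{u:\|u\|_*\le\eta,\ \|u\|_\Sigma\le2\}.$$
Both seminorms are $\sqrt{2/d}$-Lipschitz. Their means under $\nu$ are $o(1)$ and at most 1, respectively. By (F1), $w\notin\mathcal T$ is rare.

Apply Lemma A.5 with $a=\eta$ and $b=\eta d$. There are at most $2^{B'}$ pieces in total, where $B'=(1+\eta)B+3\eta d$. By (3), $D(B')\ge D(B)-7\eta$.

Call $w$ *bad* if it lies in no piece, or if it lies in a piece $S$ with $\|w-w_S\|_\Sigma^2<D(B)-9\eta$. By Lemma A.6, applied with the piece means as codewords, being bad is rare. By Markov's inequality, it is also rare for $w$ to lie in a piece with $\nu(\text{bad}\mid S)>\eta$.

*Step 2: averaging over inputs.* Fix a piece $S$ with $\nu(\text{bad}\mid S)\le\eta$, and define
$$\phi_m(x)=\mathbb E_w\big[\psi\big(m+(w-w_S)^\top\Phi(x)\big)\ \big|\ w\in S\big].$$
Since $\mathcal T$ is convex, $w_S\in\mathcal T$. So $u=w-w_S$ has $\|u\|_*\le2\eta$ and $\|u\|_\Sigma\le4$, and the error in Lemma A.4(3) is at most $10\sqrt\eta$.

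Under any Gaussian law of variance at least $D(B)-9\eta$, the mean of $\psi$ is at least $I-3\sqrt\eta$. By Fubini's theorem, for every $m$,
$$\mathbb E_x\phi_m(x)\ge I-13\sqrt\eta-2\eta.$$

*Step 3: passing to individual inputs.* By flatness, $\phi_m(x)$ is $2/\sqrt{\eta d}$-Lipschitz in $x$. By (F1), it falls more than $\eta$ below its mean with probability at most $e^{-\eta^3d/8}$. It is also 1-Lipschitz in $m$. Take a union bound over an $\eta$-grid of $[-\Lambda,\Lambda]$, where $\Lambda=e^{\eta^3d/16}$. Outside a rare set of inputs,
$$\phi_m(x)\ge I-17\sqrt\eta\quad\text{for all }|m|\le\Lambda.$$

The conditional expectation $\mathbb E[\psi(f(x))\mid x,\,w\in S]$ equals $\phi_m(x)$ at $m=w_S^\top\Phi(x)$. This $m$ is a conditional mean of $f(x)$, so its second moment over $x$ and the pieces is at most 1. Hence $|m|>\Lambda$ is rare.

*Step 4: returning to the original code.* The pieces, together with the uncovered part of each set $\{\theta=j\}$, form a partition that refines $\theta$. We have shown that the conditional mean of $\psi(f(x))$, given $x$ and this partition, is at least $I-17\sqrt\eta$ outside a rare event $E$. Therefore
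$$\mathbb E[\psi(f(x))\mid x,\theta]\ge I-17\sqrt\eta-2\,\mathbb P(E\mid x,\theta).$$
By Markov's inequality, $\mathbb P(E\mid x,\theta)>\eta$ is rare. Choose $\eta$ with $19\sqrt\eta\le\varepsilon$. ∎

### A.5 Proof of Proposition 4.2

Here $D_1=1$, so $V=c_1+1/2$. Let $j=\lfloor\alpha d\rfloor$. The root routes on the signs $s_1,\dots,s_j$ of the first $j$ coordinates of $x$. The selected child stores and outputs one bit, the sign of $G=j^{-1/2}\sum_{i\le j}s_iw_i$.

Given $x$, the pair $(f(x),G)$ is centred Gaussian. Its variances tend to 1, and its covariance $\sum_{i\le j}|x_i|/\sqrt{jd}$ tends in probability to $\rho=\sqrt{2\alpha/\pi}>0$. The error therefore tends to
$$\mathbb E\,(P_{1-\rho^2}\sigma)(-\rho|Z|)<1/2.\qquad∎$$

### A.6 Proof of Theorem 4.3

*The new codes.* View $w$ as a standard Gaussian vector in $\mathbb R^{Lr}$. Choose $a\in(0,1]$ with $(1+a)^K<1+\delta$, and put $b=\sqrt{B_1}$. For $k=1,\dots,K$ in turn, apply Lemma A.5 to the code $(\theta_k,i_1,\dots,i_{k-1})$, with $\mathcal T$ the whole space. Let $i_k$ be the index, within its cell, of the piece containing $w$, or zero if there is none.

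The codes $\theta'_k=(\theta_k,i_1,\dots,i_k)$ are nested. For large $d$, they have at most
$$(1+a)^K\big(B_k+K(3b+1)\big)\le(1+\delta)B_k$$
bits. With probability $1-o(1)$, the cell of $\theta_k'$ containing $w$ is $a$-flat.

*The optimal rule for these codes.* Let $\ell_y(u)=1-\sigma(u)_y$. The optimal values of predicting $y$ and of deferring at stage $k$ are
$$q_k^y=c_k+\mathbb E[\ell_y(f(x))\mid x,\theta'_k],\qquad q_k^0=\mathbb E\big[\min_jq_{k+1}^j\ \big|\ x,\theta'_k\big],$$
where deferral is unavailable at $k=K$. Since $\theta_k'$ determines $\theta_k$, we have $\mathbb E\min_jq_1^j\le R$.

*Removing the dependence on $x$.* Let $\bar w_k=\mathbb E[w\mid\theta'_k]$. For fixed $m\in\mathbb R^L$ and $x$, define by backward induction
$$\phi_k^y(m,x)=c_k+\mathbb E\big[\ell_y(m+(w-\bar w_k)\Phi(x))\ \big|\ \theta_k'\big],$$
$$\phi_k^0(m,x)=\mathbb E\big[J_{k+1}(m+(\bar w_{k+1}-\bar w_k)\Phi(x))\ \big|\ \theta_k'\big],$$
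$$\bar\phi_k^j(m)=\mathbb E_x\,\phi_k^j(m,x),\qquad J_k=\min_j\bar\phi_k^j.$$
The functions with index $k$ depend on $\theta'_k$. They are bounded and Lipschitz in $m$, uniformly in $d$.

On a flat cell, $\phi_k^j$ is $O(d^{-1/2})$-Lipschitz in $x$. For $j\ne0$ this follows by applying flatness to each row of $w$. For $j=0$ we also use Jensen's inequality, since $\bar w_{k+1}-\bar w_k$ is a conditional mean of $w-\bar w_k$.

We have $\mathbb E|m_k|^2\le L$. Applying (F1) on a finite net of a large ball in $\mathbb R^L$ therefore gives
$$\mathbb E\big|\phi_k^j(m_k,x)-\bar\phi_k^j(m_k)\big|\to0.$$
By definition, $\phi_k^y(m_k,x)=q_k^y$ and $\phi_k^0(m_k,x)=\mathbb E[J_{k+1}(m_{k+1})\mid x,\theta_k']$. Backward induction now yields $\mathbb E|q_k^j-\bar\phi_k^j(m_k)|\to0$ for all $j$ and $k$.

Let the new cascade take the action $j$ that minimises $\bar\phi_k^j(m_k)$. Its risk exceeds $\mathbb E\min_jq_1^j$ by at most
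$$2\sum_k\mathbb E\max_j|q_k^j-\bar\phi_k^j(m_k)|=o(1).\qquad∎$$

If $\sigma$ is the softmax, all these functions are unchanged by adding a constant to every coordinate of $m$. They therefore depend only on $\operatorname{softmax}(m)$.

## B Limitations

The guarantees are asymptotic, additive and averaged over a Gaussian teacher. They do not compare risks that themselves tend to zero, and they do not cover distribution shift. Cost counts parameter bits rather than arithmetic operations. We prove that loss-optimal families exist, but not that a practical training algorithm finds them. Optimality of confidence itself is proved only for binary labels. We have not tested how closely real tasks follow the limiting deferral curves.
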